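# Near-Optimal Cold Start for Every Prior: Ranking Ads When Each Slot Learns at Its Own Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-per-click platform usually has a prediction model that is reliable for old ads and uncertain for new ones. It wants to recover the revenue lost to this uncertainty without sacrificing much along the way. Worst-case regret bounds do not say how close an algorithm comes to the best possible policy for the platform's own ads.

We give such a guarantee in the position-based model, for all independent priors, prices and slot visibilities. Let $\mathrm{OPT}(T)$ be the smallest Bayesian regret achievable in $T$ rounds. With Poisson clicks, one efficient policy has regret $O(\mathrm{OPT}(t)/t)$ in every round $t$, with an absolute constant. Its cumulative regret is therefore $O(\log T)\,\mathrm{OPT}(T)$ for all $T$ at once. For Bernoulli clicks with rates at most $1/2$ and $K$ ads, this ratio is multiplied by $O(\log^2K)$. A variant earns, per round, a $1-\eta$ fraction of the optimal gain over the baseline ranking, given a horizon longer by a factor that depends only on $\eta$.

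In contrast, every policy that ranks ads by individually computed scores can exceed $\mathrm{OPT}(T)$ by a factor $\Omega(T^{1/3}/\log T)$ with three ads. This includes UCB, Thompson sampling and the Gittins index.

## 1 Introduction

An ad with little history has an uncertain click-through rate (CTR). If it is ranked low, few users see it and the uncertainty persists. Soboleva et al. [1] treat this cold start problem as a multi-armed bandit (MAB) under the position-based model (PBM) with per-click prices. They propose a UCB rule, AuctionUCB-PBM, and state a gap-dependent regret bound. To protect short-term revenue, they also suggest "learning on tails": the production model keeps the top slots and the bandit explores below them. That proposal comes without a regret analysis.

Behind both proposals is a question that worst-case bounds leave open. Given what the production model already knows, how much revenue can exploration recover, and can an efficient algorithm recover it safely? If the model's knowledge is expressed as a prior, the benchmark is the Bayes-optimal ranking policy. It solves a dynamic program whose size is exponential in the number of ads.

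Unequal visibility separates this problem from choosing a fixed number of arms. Every displayed ad keeps learning, at a speed set by its slot. An uncertain ad can be examined quickly and expensively near the top, or slowly and cheaply near the bottom. The right choice depends on its competitors.

Our key results are as follows. The first three concern Poisson clicks, and no constant depends on the priors, prices, visibilities or number of ads.

- **Regret.** The algorithm **TailTest-PBM** needs no horizon. In every round $t$, its regret is within a constant factor of the average regret of the optimal $t$-round policy (Theorem 1).
- **Revenue.** With a constant-factor longer horizon, it earns nearly all of the optimal per-round gain over the baseline (Theorem 2).
- **Short-term control.** In expectation, no round falls below the baseline by more than an $\varepsilon$ fraction of the revenue that the baseline itself misses (Section 6).
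- **Bernoulli clicks.** The cumulative regret bound transfers with an extra factor $O(\log^2K)$ (Corollary 1).
- **Limits of scores.** No score-based policy has a polylogarithmic ratio to the optimum. This covers both rules of [1] (Theorem 3).

To our knowledge, these are the first multiplicative guarantees against Bayes-optimal regret for slots of unequal visibility.

## 2 Related Work

Four lines of work are relevant.

*PBM bandits.* Lagrée et al. [2] obtain asymptotically optimal regret for fixed CTRs, and Lattimore et al. [3] give worst-case bounds for general click models. Feng et al. [4] study single-slot pay-per-click auctions, and [1] adds prices to the PBM. None of these results compares an algorithm with the best policy for a given prior and horizon.

*Bayesian bandits.* With one slot and discounting, the Gittins index is optimal [5]. Lai [6] finds the asymptotic Bayes regret for a fixed smooth prior. For several identical slots, Guha and Munagala [8] and Farias and Madan [9] obtain a constant fraction of the optimal *reward*; see also [10]. Such a guarantee permits linear regret, and a good baseline may meet it without learning anything. Sellke and Valiant [11] prove that Thompson sampling is 2-competitive for the number of mistakes with one slot. That objective does not weight mistakes by their cost.

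*Safe exploration.* Conservative bandits [12] and BubbleRank [13] limit losses relative to a baseline. Our safety guarantee holds in expectation under the prior.

*Techniques.* Linear programs over single-arm policies go back to Whittle [7], and we follow their algorithmic use in [8]. Our rounding uses the sampling idea of contention resolution [14]. Repeating a constant-fraction improvement over doubling time scales is familiar from covering problems [15]. We schedule exploration with a product-form queueing network [16, 17]. Emulating such a network in discrete time is an idea of El Gamal et al. [18]. The main new step is Lemma 1, which converts an arbitrary ranking policy into independent tests of single ads.

## 3 Problem Formulation

### 3.1 Preliminaries

There are $K$ ads and $K$ slots with known visibilities $1\ge\gamma_1\ge\dots\ge\gamma_K\ge0$. Zero visibility means that the ad is not displayed. Put $\gamma_{K+1}=0$ and $w_l=\gamma_l-\gamma_{l+1}$.

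Ad $k$ has a fixed, known price $P_k\ge0$ and an unknown CTR $\theta_k\in[0,1]$. Its expected cost per impression (eCPI) is $\mu_k=P_k\theta_k$. The CTRs are independent, with arbitrary known priors $\Pi_k$. The *baseline* always ranks ads by prior mean eCPI.

### 3.2 MAB Setting

#### 3.2.1 Setting

In round $t$ the learner chooses a ranking, which gives visibility $x_k(t)$ to ad $k$. Given $\theta$, each ad independently receives $\mathrm{Poisson}(x_k(t)\theta_k)$ clicks. In this model, the two statistics used in [1], total clicks and total visibility, are sufficient. The *Bernoulli model* has $\mathrm{Bernoulli}(x_k(t)\theta_k)$ clicks instead. We use the Poisson model unless stated otherwise.

#### 3.2.2 Regret

For $z\in\mathbb R^K$, let $V(z)=\sum_l\gamma_lz_{(l)}$, where $z_{(1)}\ge\dots\ge z_{(K)}$. Define

$$r(t)=\mathbb E\Big[V(\mu)-\sum_kx_k(t)\mu_k\Big],\qquad R(T)=\sum_{t\le T}r(t).$$

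The expectation includes the prior. Let $\mathrm{OPT}(T)$ be the minimum of $R(T)$ over all policies. It is nondecreasing in $T$. The baseline has regret $r_0=\mathrm{OPT}(1)$ per round. We assume $r_0>0$, since otherwise the baseline is optimal.

The *uplift* of a policy is its expected revenue above the baseline, $G(T)=Tr_0-R(T)$. The optimal uplift is $G^*(T)=Tr_0-\mathrm{OPT}(T)$.

#### 3.2.3 Posterior Estimates

Call accumulated visibility *exposure*. The clicks of ad $k$ form a Poisson process of rate $\theta_k$ along its exposure axis. Given the count in a round, the click locations are uniform, so the learner can generate them itself.

**Proposition 1.** *Suppose that an adaptive randomized rule reads these processes from left to right in finitely many pieces. If it has read exposure $N_k$ and $S_k$ clicks of ad $k$, then the CTRs are conditionally independent, with laws proportional to $\theta^{S_k}e^{-N_k\theta}\,\Pi_k(d\theta)$.*

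**Proof.** The likelihood of a history is $\prod_k\theta_k^{S_k}e^{-N_k\theta_k}$ times a factor that does not depend on $\theta$. ∎

## 4 Testing Strategy under the PPC System

The algorithm runs in phases. A phase has an integer scale $H\ge1$, a safety parameter $\varepsilon\in(0,1]$ and a numerical tolerance $\zeta>0$. Put $\alpha=\varepsilon/14$.

At the start of a phase, relabel the ads in decreasing order of posterior mean eCPI. The *base ranking* puts ad $k$ in slot $k$. The phase has three stages and lasts $20H$ rounds.

**Watch.** Show the base ranking for $4H$ rounds. Let $\mathcal F$ be all information available afterwards, and let $m_k=\mathbb E[\mu_k\mid\mathcal F]$. The ads are not re-sorted.

**Plan.** A *test* for ad $j$ is an adaptive randomized procedure that sees only $\mathcal F$ and the clicks produced by its own steps.

- It makes at most $H$ *steps*. A step at a *host* slot $h<j$ shows ad $j$ there for two rounds, producing exposure $2\gamma_h$.
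- Between steps, and after the last one, it may read more of the exposure produced so far. It need not read all of it.
- At the end, for each $l<j$, it may *nominate* one ad $i(j,l)\le l$ that $j$ should replace among the top $l$.

Let $h_s$ be the host of step $s$. Let $M_j^s$ be the posterior mean of $\mu_j$ given $\mathcal F$ and what the test has read before step $s$, and let $M_j$ be the final posterior mean. A nominated ad $i$ must satisfy $m_i\le M_j$.

A *plan* consists of one test per ad. With all expectations conditional on $\mathcal F$, it is *feasible* if

$$\sum_j\mathbb E[\text{number of steps of test }j\text{ at }h]\le5H\quad\text{for every }h,\tag{1}$$

$$\sum_j\mathbb P(\text{test }j\text{ nominates }i\text{ at }l)\le1\quad\text{for all }i\le l.\tag{2}$$

Its benefit $B$, summed over the nominations made, and its cost $Q$ are

$$B=\sum_j\mathbb E\sum_lw_l\big(M_j-m_{i(j,l)}\big),$$

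$$Q=\sum_j\mathbb E\Big[\frac1H\sum_s\gamma_{h_s}(m_{h_s}-M_j^s)_++\gamma_j(m_j-M_j)_+\Big].$$

We choose a feasible plan whose value $B-Q/7$ is nonnegative and within $\zeta$ of the supremum. This is possible because the empty plan has value zero.

**Test.** Several tests may want the same host. We resolve conflicts by simulating a queueing network with one server per slot.

Jobs of ad $j$ arrive as a Poisson process of rate $\alpha/H$. Each job is a run of test $j$. It needs one unit of service at each successive host, and it reads clicks only when a service ends. A server always works on its most recent unfinished request and resumes interrupted requests later. The network starts in its stationary law (Fact 1 in Appendix A) and runs during $[0,8H]$.

The first job of ad $j$ to arrive in $(0,H]$, if there is one, is *real* and uses actual clicks. Every other job simulates its clicks, using its own draw of the CTR from the posterior.

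Each integer time $\tau=1,\dots,8H$ corresponds to two rounds. If server $h$ is then serving the real job of ad $j$, that ad is shown in slot $h$. These moves form disjoint chains $k_n\to\dots\to k_0$ with $k_0<\dots<k_n$. In each chain, ad $k_0$ takes the vacated slot $k_n$. All other ads keep their base slots.

### 4.1 Regret Analysis

**Theorem 1.** *For all independent priors, prices and visibilities, and every $\varepsilon\in(0,1]$, Algorithm 1 satisfies*

$$r(t)\le\min\Big\{(1+\varepsilon)r_0,\ \frac C\varepsilon\cdot\frac{\mathrm{OPT}(t)}t\Big\}\qquad\text{for every }t\ge1,$$

*where $C=4\cdot10^4$. Consequently, for every $T$,*

$$R(T)\le\frac C\varepsilon\sum_{t\le T}\frac{\mathrm{OPT}(t)}t\le\frac C\varepsilon(1+\ln T)\,\mathrm{OPT}(T).$$

For polynomial rates the logarithm disappears. If $\mathrm{OPT}(t)\le At^\beta$ for all $t$, with $\beta\in(0,1]$, then $R(T)\le CAT^\beta/(\varepsilon\beta)$.

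A regret ratio says little when even the optimal policy recovers only a small part of $r_0$. The next theorem also covers that case.

**Theorem 2.** *Let $\eta\in(0,1)$, $\zeta>0$, $H\ge1$ and $T\ge2600\,H\eta^{-1}\ln(2/\eta)$. Run $\lceil42\ln(2/\eta)\rceil$ phases of scale $H$ with $\varepsilon=1$, and then keep the posterior mean ranking. Then*

$$\frac{G(T)}T\ge(1-\eta)\frac{G^*(H)}H-\zeta.$$

**Corollary 1.** *In the Bernoulli model with all $\theta_k\le1/2$, there is a policy with $R(T)\le C'\ln^2(2K)(1+\ln T)\,\mathrm{OPT}(T)$ for all $T$. Here $\mathrm{OPT}$ is the Bernoulli optimum and $C'$ is an absolute constant.*

Both theorems follow from one statement about a single phase.

**Proposition 2.** *Let $U$ be the expected per-round regret of the base ranking of a phase. Let $U^+$ be that of the posterior mean ranking at its end. Then*

$$U-U^+\ge\frac\varepsilon{42}\Big(U-\frac{\mathrm{OPT}(H)}H-\zeta\Big)_+,$$

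*and every round of the phase satisfies $r(t)\le U+\min\{\varepsilon U,\ 14(U-U^+)\}$.*

**Proof overview.** Full proofs are in Appendices A and C.

A useful change of ranking may require two discoveries: that a high ad is bad and that a low ad is good. A relaxation over independent ads can greatly overestimate the chance that both occur. The watch stage removes this difficulty. Afterwards, the optimal $H$-round policy can learn something new about an ad only by giving it more than four times its base exposure. If the news is bad, that promotion costs more than any resulting demotion saves.

We can therefore freeze the displaced ads at their values $m_i$ and treat the promoted ads independently (Lemma 1). The network then realizes an $\alpha/2$ fraction of the plan's benefit, at an expected cost of at most $\alpha Q$ per round (Lemmas 3 and 4).

### 4.2 Algorithm

**Algorithm 1: TailTest-PBM**

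**Input:** priors, prices, visibilities and $\varepsilon$.

For $H=1,2,4,\dots$, set $\zeta=r_0/H$ and repeat the following $\lceil60/\varepsilon\rceil$ times:

1. Sort the ads by posterior mean eCPI.
2. Show this ranking for $4H$ rounds.
3. Choose a feasible plan with nonnegative value that maximizes $B-Q/7$ to within $\zeta$.
4. Run the test stage for $16H$ rounds.

Suppose that the visibilities are multiples of $1/D$ and that the integrals $\int\theta^Se^{-N\theta}\Pi_k(d\theta)$ can be evaluated. Then step 3 is a linear program of size polynomial in $K$, $H$, $D$ and $\log(2+P_{\max}/\zeta)$, where $P_{\max}=\max_kP_k$. The other steps take expected polynomial time (Appendix A.5). The regret bounds do not depend on $D$.

## 5 Comparison with Score-Based Ranking

Call a policy *score-based* if it works as follows. Each ad computes a score for each slot. It may use $t$, $T$, the visibilities, a shared random seed, and its own label, price, prior, past slots and past clicks. Slots are then filled from the top, each by the remaining ad with the highest score for that slot. Ties follow an order determined by the seed.

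This class contains greedy ranking, Thompson sampling, Bayes-UCB and the Gittins index. It also contains AuctionUCB-PBM and the learning-on-tails rule of [1].

**Theorem 3.** *Let $T\ge64$. In either click model, every score-based policy has a three-ad instance on which*

$$R(T)\ge\frac{T^{1/3}}{64(\ln T+3)}\,\mathrm{OPT}(T).$$

The proof is in Appendix B. Whether a cold ad is worth testing in a dim slot depends on whether it could beat the ad in the bright slot. Its own history does not reveal this.

## 6 Learning on Tails and Short-Term Revenue

Among equally visible slots, a step is cheapest where the occupant has the lowest posterior eCPI. The plan thus favors the weakest incumbents as hosts, in line with the proposal of [1]. However, it chooses the depth of exploration separately for each ad and adapts it to that ad's clicks. Theorem 3 shows that a fixed cutoff with individual scores cannot replace this choice.

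The parameter $\varepsilon$ controls the short-term risk. Conditional on the history at the start of a phase, every round of that phase has two properties:

- Its expected loss relative to the base ranking is at most $\varepsilon$ times that ranking's own expected regret. This follows from Lemmas 3 and 4.
- Each slot keeps its base occupant with probability at least $1-\varepsilon/2$. Indeed, slot $k$ changes only if server $k$ is busy or ad $k$ has a real job. These events have probabilities at most $5\alpha$ and $\alpha$.

## 7 Conclusion

For all independent priors and all visibility profiles, an efficient policy matches the Bayes-optimal average regret in every round, up to an absolute constant. It also limits the expected loss on each query. Ranking by individual scores cannot achieve this.

Our constants are large and unoptimized, and we report no experiments. We do not know whether the factor $\log T$ in cumulative regret can be removed for general visibilities, or whether the factor $\log^2K$ is needed for Bernoulli clicks. Continual arrivals and strategic prices are outside our model.

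## Appendix A: Proofs of Theorems 1 and 2

Fix a phase. For a level $u>0$, let $I_u=\{k:\gamma_k\ge u\}$. Let $\Phi_u(z)$ be the sum of the $|I_u|$ largest entries of $z$, minus $\sum_{k\in I_u}z_k$. Then

$$V(z)-\sum_k\gamma_kz_k=\int_0^\infty\Phi_u(z)\,du.$$

For any disjoint pairs $(i,j)$ with $i\in I_u$ and $j\notin I_u$,

$$\sum_{(i,j)}(z_j-z_i)_+\le\Phi_u(z).\tag{3}$$

Let $\Delta=\mathbb E\int\Phi_u(m)\,du$. This is the expected gain from re-sorting immediately after the watch stage.

### A.1 A good plan exists

**Lemma 1.** *With the supremum taken over feasible plans,*

$$\mathbb E\sup(B-Q/7)\ge U-\mathrm{OPT}(H)/H-\Delta.$$

**Proof.** *Step 1: the comparator.* Start each ad's exposure axis at the beginning of the phase. Then $\mathcal F$ contains the process of ad $k$ on $[0,4H\gamma_k]$.

On these same processes, run from scratch an optimal $H$-round policy for the original priors. Call it the *comparator*. Its expected regret is $\mathrm{OPT}(H)$. Let $x_k(t)$ denote its visibilities, and put $N_k=\sum_{t\le H}x_k(t)$. Let $M_k$ be the posterior mean of $\mu_k$ given $\mathcal F$ and the comparator's run. By Proposition 1,

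$$N_k\le4H\gamma_k\ \Longrightarrow\ M_k=m_k.\tag{4}$$

In round $t$, say that ad $j$ *rises* through $u$ if $\gamma_j<u\le x_j(t)$. Say that ad $i$ *falls* through $u$ if $x_i(t)<u\le\gamma_i$. Equally many ads rise and fall. Pair them in index order, and call paired ads *partners* at $(t,u)$. Write

$$\langle f(i,j)\rangle=\mathbb E\sum_{t\le H}\int_0^\infty\sum_{(i,j)\text{ partners at }(t,u)}f(i,j)\,du,$$

where $i$ falls and $j$ rises. The comparator's gain over the base ranking is

$$HU-\mathrm{OPT}(H)=\langle\mu_j-\mu_i\rangle=\langle M_j-M_i\rangle.$$

*Step 2: freezing the falling ads.* Define

$$Y^+=\langle(M_j-m_i)_+\rangle,\qquad Y^-=\langle(m_i-M_j)_+\rangle,\qquad Z=H\sum_k\gamma_k\mathbb E(m_k-M_k)_+.$$

If $M_k\ne m_k$, then (4) gives $\sum_t(x_k(t)-\gamma_k)_+\ge3H\gamma_k$. Using this and then (3),

$$3Z\le\langle(m_j-M_j)_+\rangle\le\langle(m_j-m_i)_+\rangle+Y^-\le H\Delta+Y^-.\tag{5}$$

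Also $\sum_t(\gamma_k-x_k(t))_+\le H\gamma_k$, so $\langle m_i-M_i\rangle\le Z$. Hence

$$HU-\mathrm{OPT}(H)\le Y^+-Y^-+Z\le Y^+-\tfrac23Y^-+\tfrac13H\Delta.\tag{6}$$

*Step 3: the tests.* Test $j$ simulates the comparator. For each other ad, it draws a CTR from the posterior given $\mathcal F$ and continues that ad's process artificially. For ad $j$, it continues the process with the exposure produced by its own steps. It reads only what the comparator needs.

Suppose the comparator puts $j$ in slot $p$ in round $t$. If $\gamma_p\le2\gamma_j$, the test makes no step. Otherwise it draws $u$ uniformly from $(\gamma_p/2,\gamma_p]$, finds the partner $i$ of $j$ at $(t,u)$, and makes a step at

$$h=\begin{cases}i,&\gamma_i\le2\gamma_p,\\ p,&\gamma_i>2\gamma_p.\end{cases}$$

In both cases $\gamma_h>\gamma_p/2>\gamma_j$. Thus $h<j$, and the step produces exposure at least $\gamma_p$. Rounds without a step consume at most $2H\gamma_j$ in total, which the watch stage covers. So the test always has the data it needs.

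At the end, the test picks $t$ uniformly from $\{1,\dots,H\}$. For each $l<j$ with $w_l>0$, it nominates the partner $i$ of $j$ at $(t,\gamma_l)$, provided that there is one and $m_i\le M_j$.

Given $\mathcal F$, each test's simulated run has the law of the comparator's run. By Proposition 1, its final posterior mean is the $M_j$ of that run. We can therefore compute all sums over tests on a single comparator run.

*Step 4: feasibility and benefit.* Each ad has at most one partner at each $(t,u)$, which gives (2). The pairing is constant on $(\gamma_{l+1},\gamma_l]$, so $H\,\mathbb EB=Y^+$.

For (1), fix a round and a host $h$. The case $h=p$ contributes at most one step. In the case $h=i$, the level $u$ has density $2/\gamma_p\le4/\gamma_h$. Ad $h$ has at most one partner per level, and none above $\gamma_h$. This case therefore contributes at most four steps in expectation.

*Step 5: cost.* Posterior means form a martingale, so replacing $M_j^s$ by $M_j$ can only increase the expected cost of a step. Averaging over $u$ gives the integrand $(2/\gamma_p)\gamma_h(m_h-M_j)_+$. It is at most

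$$4(m_i-M_j)_+\quad\text{if }\gamma_i\le2\gamma_p,\qquad\quad 2(m_i-M_j)_++2(m_p-m_i)_+\quad\text{otherwise}.$$

In the second case, $\gamma_p<2u<\gamma_i$. For fixed $(t,u)$, these pairs $(i,p)$ are disjoint, with $i\in I_{2u}$ and $p\notin I_{2u}$. By (3), their terms $2(m_p-m_i)_+$ sum to at most $2\Phi_{2u}(m)$. Moreover, $\int2\Phi_{2u}(m)\,du=\int\Phi_u(m)\,du$. Adding the last term of $Q$ and using (5),

$$H\,\mathbb EQ\le4Y^-+H\Delta+Z\le\tfrac{13}3Y^-+\tfrac43H\Delta.$$

Together with (6), this gives

$$H\,\mathbb E[B-Q/7]\ge Y^+-\tfrac{13}{21}Y^--\tfrac4{21}H\Delta\ge HU-\mathrm{OPT}(H)-H\Delta.\qquad∎$$

### A.2 The network

In this subsection and the next, we condition on $\mathcal F$.

A job's *type* consists of its ad and its sequence of hosts. There are finitely many types, and they arrive as independent Poisson processes. Let $\nu_\sigma$ be the rate of type $\sigma$. Jobs with no steps leave at once. By (1), the total rate of requests at server $h$ is $\rho_h\le5\alpha<1/2$.

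**Fact 1** ([16, 17]). *Consider an open network with Poisson arrivals, a fixed route for each type, unit service times, preemptive-resume last-come-first-served servers, and loads $\rho_h<1$. It has a stationary law under which the queues are independent and queue $h$ has length $n$ with probability $(1-\rho_h)\rho_h^n$. Given the length, its entries are independent. Each is a type-step pair $(\sigma,s)$ located at $h$ with probability $\nu_\sigma/\rho_h$, and its remaining service time is uniform on $(0,1]$.*

A job's *transcript* is its complete run of the test. For a real job, define it using clicks drawn in advance, even if the stage ends before the job does. Real transcripts are independent of each other and of the arrival times, and they have the same law as simulated ones. So Fact 1 applies, and transcripts are independent marks given the types. It has two consequences.

- **(N1)** At any fixed time, step $s$ of type $\sigma$ is in service with probability $\nu_\sigma$.
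- **(N2)** On average, at most $2H\nu_\sigma$ jobs of type $\sigma$ are present. By Little's law, their mean time in the network is at most $2H$. By Markov's inequality, at most a $2/7$ share of the expected type-$\sigma$ arrivals in $(0,H]$ stay longer than $7H$.

**Lemma 2.** *Every request of a real job is in service at exactly one integer time. Hence each completed step is displayed exactly once, before its outcome is needed.*

**Proof.** During an interruption, the server completes only requests that arrived later, each of length one. So the request is served on half-open intervals of total length one, separated by gaps of integer length. Modulo one, these intervals cover the circle exactly once. ∎

### A.3 Cost and progress

Let $\mathcal H_\tau$ consist of $\mathcal F$, the network's history through time $\tau$, and what the tests have read by then. Let $\mathcal H_\infty$ also contain all arrivals and all complete transcripts. Put $M_k(\tau)=\mathbb E[\mu_k\mid\mathcal H_\tau]$.

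By Proposition 1, $M_j(\tau)=M_j^s$ while the real job of $j$ is at step $s$. Also, $M_k(\infty)$ is the final value $M_k$ if ad $k$ has a real job, and $m_k$ otherwise.

**Lemma 3.** *In every round, the expected loss relative to the base ranking is at most $\alpha Q$.*

**Proof.** Watch rounds lose nothing. The ranking at time $\tau$ is $\mathcal H_\tau$-measurable. A chain $k_n\to\dots\to k_0$ has conditional expected loss

$$\sum_{a=1}^n(\gamma_{k_{a-1}}-\gamma_{k_n})\big(M_{k_{a-1}}(\tau)-M_{k_a}(\tau)\big).$$

So the total conditional loss is at most

$$\sum_{\text{real }j\text{ in service at }h}\gamma_h\big(m_h-M_j(\tau)\big)_++\sum_h\gamma_h\big(M_h(\tau)-m_h\big)_+.$$

Extend the first sum to all jobs in service, each with its own current posterior mean. By (N1), its expectation is then

$$\frac\alpha H\sum_j\mathbb E\sum_s\gamma_{h_s}(m_{h_s}-M_j^s)_+.$$

For the second sum, ad $h$ has a real job with probability at most $\alpha$. By Jensen's inequality and $\mathbb EM_h=m_h$,

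$$\mathbb E(M_h(\tau)-m_h)_+\le\mathbb E(M_h(\infty)-m_h)_+\le\alpha\,\mathbb E(m_h-M_h)_+.$$

The two bounds add up to $\alpha Q$. ∎

**Lemma 4.** *Let $m^+$ be the vector of posterior means at the end of the phase. Then*

$$\mathbb EV(m^+)-\sum_k\gamma_km_k\ge\frac{\alpha B}2\qquad\text{and}\qquad\mathbb EV(\mu)-\sum_k\gamma_km_k\ge\frac B2.$$

**Proof.** Call a real job *finished* if it leaves by time $8H$. Accept a finished job's nomination of $i$ at $l$ if no other finished job makes the same nomination and ad $i$ has no real job. For each $l$, the accepted pairs are disjoint. Making these replacements in $\{1,\dots,l\}$ gives an $l$-element set $J_l$, known at the end of the phase.

The value $V(m^+)$ is the sum over $l$ of $w_l$ times the sum of the $l$ largest entries of $m^+$. Therefore

$$\mathbb EV(m^+)\ge\sum_lw_l\,\mathbb E\sum_{k\in J_l}\mu_k.$$

The sets $J_l$ need not be nested for this. Acceptance is $\mathcal H_\infty$-measurable, and an accepted pair satisfies $\mathbb E[\mu_j-\mu_i\mid\mathcal H_\infty]=M_j-m_i\ge0$.

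Give weight $w_l(M_j-m_i)$ to each nomination made by any job arriving in $(0,H]$. The expected total weight is $\alpha B$. A nomination of $i$ at $l$ by a job of ad $j$ is accepted unless one of the following happens:

1. Another job of $j$, or a job of $i$, arrives in $(0,H]$.
2. Another job arriving in $(0,H]$ nominates $i$ at $l$.
3. The job stays longer than $7H$.

Seen from one arrival, the other marked Poisson arrivals keep their original law. So the first event removes at most a $2\alpha$ share of the expected weight. By (2), the second removes at most an $\alpha$ share. Given the types, weights are independent of the network's evolution, so by (N2) the third removes at most a $2/7$ share. Since $3\alpha+2/7\le1/2$, the first inequality follows.

For the second inequality, fix $l$ and imagine completing the tests of all ads $j>l$ on their true clicks. Let each $i\le l$ accept one of its nominations uniformly at random. Given a nomination, the number $X$ of competing nominations has mean at most one, by (2). It is therefore accepted with probability $\mathbb E[1/(1+X)]\ge1/2$. These tests are independent of $\theta_1,\dots,\theta_l$. So, by (3), half of the $l$-th term of $B$ is at most $w_l\,\mathbb E\Phi_{\gamma_l}(\mu)$. Summing over $l$ finishes the proof. ∎

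### A.4 Combining the lemmas

**Proof of Proposition 2.** Let $g=U-U^+$. Convexity of $V$ gives $g\ge\Delta\ge0$. Lemma 4 gives $\mathbb EB\le2g/\alpha$ and $\mathbb EB\le2U$. By Lemma 1,

$$U-\mathrm{OPT}(H)/H-\zeta\le\Delta+\mathbb EB\le3g/\alpha=42g/\varepsilon.$$

The chosen plan has $Q\le7B$. By Lemma 3, each round satisfies

$$r(t)-U\le7\alpha\,\mathbb EB\le\min\{\varepsilon U,\,14g\}.\qquad∎$$

**Proof of Theorem 1.** Let $u_e$ be the value of $U$ when scale $2^e$ begins. This sequence is nonincreasing and $u_0=r_0$. Put $n=\lceil60/\varepsilon\rceil$, so that $(1-\varepsilon/42)^n\le1/4$. Since $\zeta\le\mathrm{OPT}(H)/H$, applying Proposition 2 to the $n$ phases of scale $2^e$ gives

$$u_{e+1}\le\frac{u_e}4+\frac{2\,\mathrm{OPT}(2^e)}{2^e}.$$

By induction, $u_e\le8\,\mathrm{OPT}(2^e)/2^e$.

A round $t$ at scale $2^e$ satisfies $2^e\le t\le40n\,2^e$ and $r(t)\le(1+\varepsilon)u_e$. Hence $r(t)\le(1+\varepsilon)r_0$ and $r(t)\le640n\,\mathrm{OPT}(t)/t$. Finally, $640n\le C/\varepsilon$. ∎

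**Proof of Theorem 2.** Let $n=\lceil42\ln(2/\eta)\rceil$, and let $g\ge0$ be the total decrease of $U$ over the $n$ phases. Proposition 2 gives

$$g\ge(1-\eta/2)\big(G^*(H)/H-\zeta\big).$$

Each phase has $U\le r_0$, so it loses at most $20H\cdot14(U-U^+)$ relative to the baseline. Every round after the last phase gains $g$. Therefore

$$G(T)\ge(T-20nH-280H)\,g.$$

Since $20n+280\le1300\ln(2/\eta)$, this is at least $(1-\eta/2)Tg$. The claim follows. ∎

### A.5 Running time

Let all visibilities be multiples of $1/D$. The tests of Lemma 1 read exposure in multiples of $1/D$, so it suffices to optimize over such tests.

A test's state consists of its number of steps, exposure produced, exposure read and clicks read. Its moves are to step at a host, to read a further $1/D$ of exposure, or to stop and nominate. By Proposition 1, this is an acyclic Markov decision process. The quantities $B$ and $Q$ and the constraints (1) and (2) are linear in the state-move probabilities and the nomination probabilities. Any solution of the usual flow equations defines a test.

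Stop a test without nominations once it has read $n$ clicks. This preserves feasibility and loses at most $2KP_{\max}\,\mathbb P(\mathrm{Poisson}(2H)\ge n)$ in value. So $n=O(H+\log(2+KP_{\max}/\zeta))$ suffices, and the linear program has polynomial size.

An initial job at server $h$ is sampled by choosing an ad and a state in proportion to the probability of stepping at $h$ from that state. The network has $O(K)$ jobs in expectation, each with at most $H$ steps.

## Appendix B: Proof of Theorem 3

Let $a=T^{1/3}\ge4$, $\delta=a^{-2}$ and $\gamma=(1,\delta,0)$. Ads 1 and 2 have known CTR $1/2$ and eCPIs $v$ and $1$. Ad 3 has price $2a$. With probability $1/T$ it is *good* and has CTR $1/2$. Otherwise it is *bad* and has CTR zero. Instance I has $v=a$, and instance II has $v=a/2$.

**The optimum.** In instance I, always show $(1,2,3)$. This loses at most $\delta a$ per round, and only when ad 3 is good. So $\mathrm{OPT}(T)\le1/a$.

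In instance II, show $(1,3,2)$ until ad 3 is clicked, for at most $\lceil2\ln T/\delta\rceil$ rounds. Then show $(3,1,2)$ if there was a click, and $(1,2,3)$ otherwise.

If ad 3 is bad, the regret is at most $2\ln T+1$. If it is good, each trial round produces a click with probability at least $\delta/4$, and all trials fail with probability at most $1/T$. The conditional regret is then at most $a(4/\delta+1)\le5T$. Hence $\mathrm{OPT}(T)\le2\ln T+6$ in both instances.

**A score-based policy.** Condition on ad 3 being bad. Run the policy on both instances with the same seed and the same click randomness. Let $E$ be the event that ad 1 is on top in every round of both runs. On $E$, induction shows that ads 2 and 3 have identical histories and scores in the two runs. Let $N$ be the total exposure of ad 3 in instance II. At least one of three cases holds.

1. $\mathbb P(E^c)\ge1/2$. In one of the instances, ad 1 misses the top slot in some round with probability at least $1/4$. That round costs at least $(1-\delta)(a/2-1)$. So $R(T)\ge a/32$ in that instance.

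2. $\mathbb P(E,\,N\ge1)\ge1/4$. On $E$, the regret in instance I is $N$. So $R(T)\ge1/8\ge(a/8)\,\mathrm{OPT}(T)$ there.

3. $\mathbb P(E,\,N<1)\ge1/4$. In instance II, consider histories with $N<1$ and no click on ad 3. In either click model, their likelihood ratio of good to bad is at least $1-N/2\ge1/2$. So a good ad 3 never reaches the top with probability at least $1/8$. Every round then costs at least $(1-\delta)a/2\ge a/4$. Thus $R(T)\ge\frac1T\cdot\frac18\cdot\frac{Ta}4=a/32$.

Each case gives the stated ratio. ∎

## Appendix C: Proof of Corollary 1

We show that either click model can emulate one round of the other by repeating the same ranking. Fix an ad and write $p=x_k\theta_k\in[0,1/2]$.

**Poisson from Bernoulli.** Draw $n\sim\mathrm{Poisson}(1)$ and add up $n$ independent $\mathrm{Bernoulli}(p)$ observations. The sum is $\mathrm{Poisson}(p)$.

**Bernoulli from Poisson.** We use a theorem of Nacu and Peres [19, Theorem 2 and Proposition 21]. If $f:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then an $f(q)$-coin can be simulated exactly from $q$-coins. The number of tosses has an exponential tail, uniformly in $q\in I$.

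Two Poisson observations and a fair coin give a coin with $q=e^{-2p}/2\in[1/(2e),1/2]$. The function $f(q)=p/(1-e^{-2p})$, extended by $1/2$ at $p=0$, is analytic on this interval and takes values in $[1/2,4/5]$. Output a click if an $f(q)$-coin shows heads and two further observations contain a click. This happens with probability exactly $p$.

**Comparison.** In both directions, the number of rounds needed by one ad has a uniform exponential tail. Repeat the ranking at least once, and until every ad has its observation. For every $\theta$, this takes at most $c\ln(2K)$ rounds in expectation, where $c$ is an absolute constant.

Given $\theta$, each round has nonnegative regret, and the first $T$ actual rounds lie within the first $T$ emulated rounds. So emulation multiplies $R(T)$ by at most $c\ln(2K)$.

Emulating the optimal Bernoulli policy gives $\mathrm{OPT}_{\rm Poisson}(T)\le c\ln(2K)\,\mathrm{OPT}_{\rm Bernoulli}(T)$. Emulating Algorithm 1 with $\varepsilon=1$ and applying Theorem 1 proves the corollary with $C'=c^2C$. ∎
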